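# Cyclic Schedules for Subset Tests: Short, Exponential, and the Thresholds Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous test scheduling, subsets of $n$ prioritized elements are invoked one at a time, forever, and each element is charged the longest time it can wait to be covered. Schedules are easy to store and verify when they repeat a short cycle. We determine what this restriction costs.

For the weighted maximum, every instance has a cyclic schedule of period $O(n^2)$ and value at most $\frac85\mathrm{opt}$, and another of value at most $\frac32\mathrm{opt}+\frac12$. For the weighted sum, period $O(n/\varepsilon^2)$ suffices for $(\frac76+\varepsilon)\mathrm{opt}+1$. These are existence results, for normalized priorities.

On general set systems all three constants are best possible. Below them the period may have to be exponential in a power of the instance size, and approximating the optimum is PSPACE-hard. Thus $8/5$ is the exact ratio at which the maximum objective passes from PSPACE-hardness into NP, and $3/2$ and $7/6$ are the exact asymptotic ratios for the two objectives.

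## 1 Introduction

A test scheduling instance consists of a set $E$ of $n$ elements, an explicit family of subsets of $E$ called tests, and positive priorities $p_e$. A continuous schedule is an infinite sequence of tests. The *gap* $g_e$ is the least $g$ such that every $g$ consecutive invocations include a test containing $e$. It is the worst-case time to detect a failure of $e$. The strongest MAX$_e$ and SUM$_e$ objectives of [6, 7] are
$$\mathsf M_e\mathsf M_t=\max_e p_eg_e,\qquad \mathsf E_e\mathsf M_t=\sum_e p_eg_e .$$

Cohen, Kaplan and Mansour [7] approximated these objectives within $O(\log^2 n)$ and $O(\log n)$, and showed that continuous testing can cost a logarithmic factor more than one-time testing. The ratio for the maximum was later improved to $O(\log n)$ [5, 17], which matches the hardness of set cover [10].

The two kinds of testing differ in a second way. A one-time schedule is a list of at most $n$ tests, whereas a good continuous schedule need not have a short description. Ho and Ouaknine [15] proved PSPACE-completeness for a patrolling problem, and Fotakis et al. [11] recently did so for pinwheel scheduling, the singleton case of $\mathsf M_e\mathsf M_t$. Both results concern exact optimization, and the singleton case has an approximation scheme [16]. In the other direction, repeating a stretch of an optimal schedule loses about a factor of two. A constant-factor bound for short patrols appears in [1]. We ask exactly how close a short cycle can come to the optimum, and how hard it is to come closer.

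**Contributions:** We settle both questions for the two objectives above, on general set systems.

| Objective | Value attained | Period | PSPACE-hard, and exponential period needed, at any fixed ratio below |
|---|---|---|---|
| $\mathsf M_e\mathsf M_t$ | $\frac85\mathrm{opt}$ | $O(n^2)$ | $8/5$ |
| $\mathsf M_e\mathsf M_t$ | $\frac32\mathrm{opt}+\frac12$ | $O(n^2)$ | $3/2$, with any additive constant |
| $\mathsf E_e\mathsf M_t$ | $(\frac76+\varepsilon)\mathrm{opt}+1$ | $O(n/\varepsilon^2)$ | $7/6$, with any additive constant |

The upper bounds (Section 3) transform an optimal schedule, so they give NP certificates and not efficient algorithms. For the maximum, we beat the factor of two by running the schedule back and forth, interleaved with tests from beyond the turning points.

The lower bounds (Sections 4 and 5) force a schedule to follow a computation without jumping or turning back. The idea of checking consecutive encoded configurations with a proof of proximity comes from work on reconfiguration [12, 13]. The counting of uniquely labeled positions in Section 4 follows Hirahara and Ohsaka [14], who found the threshold $2$ for set cover reconfiguration. A schedule has no prescribed start or goal, so here progress itself must be enforced.

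Section 6 shows that for the three time-averaged objectives of [6], polynomial period costs only a factor $1+\varepsilon$.

## 2 Preliminaries

### 2.1 Schedules

Schedules are deterministic, and every element lies in some test. Priorities are scaled so that $\max p_e=1$ for MAX$_e$ and $\sum p_e=1$ for SUM$_e$. A *window* is an interval of time. A *cyclic* schedule repeats a finite word, whose length is the *period*. Both optima are attained, since a subset of $\mathbb N^n$ has finitely many minimal vectors.

### 2.2 Encoded computations

We reduce from the following problem. A circuit computes a partial function $f$ on *configurations* $x\in\{0,1\}^s$, with nonempty domain. Does $f$ have a cycle?

This problem is PSPACE-hard. Attach a step counter to a polynomial-space machine and let $f$ perform one step. When the counter is exhausted, $f$ restarts the machine if it has accepted and is undefined otherwise.

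If a set $\mathcal X\subseteq\operatorname{dom}f$ contains no cycle, there is an integer function with
$$\operatorname{rank}(f(x))=\operatorname{rank}(x)+1\quad\text{for all }x\in\mathcal X. \tag{1}$$

A *$\rho$-reduction* maps $f$ in polynomial time to an instance and a number $V$ such that:

- If $f$ has a cycle, then $\mathrm{opt}\le V$.
- If some schedule has value at most $\rho V$, then $f$ has a cycle. If that schedule is cyclic with period $\Pi$, then $f$ has a cycle of length $O(\Pi)$.

Fix an efficiently encodable binary linear code $\mathrm{Enc}$ of length $n_0$ and constant relative distance at least $10\delta$. Let $\langle x\rangle$ be the string of pairs $(\mathrm{Enc}(x)_z,\mathrm{Enc}(f(x))_z)$.

**Fact 1** (PCPs of proximity [4, 9]). *In polynomial time one can construct $N$ checks on variables with values in $\{0,1\}^2$. The variables include $n_0$ code variables, and each check reads $\ell=O(1)$ variables. Every $\langle x\rangle$ extends to an "honest" assignment that passes all checks. If an assignment passes a quarter of the checks, its code part is within relative distance $\delta$ of some $\langle x\rangle$.*

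We say that such an assignment *decodes* to $x$, which is unique. A *view* of a check is an accepting assignment to the variables it reads. By repetition and a dummy query, we may assume that $N$ and $n_0$ exceed any given constant, and that the first variable of a random check is a uniform code variable.

Section 5 also uses the sampling theorem for dense constraint problems. The form below follows from [3, Theorem 4.1], which extends [2], and McDiarmid's inequality.

**Fact 2.** *Fix $b$, a finite alphabet $\Sigma$ and $\xi>0$. For $\psi:([N]\times\Sigma)^b\to[0,1]$, let $\mathrm{val}$ be the maximum, over labelings $[N]\to\Sigma$, of the mean of $\psi$ on $b$ independent uniform labeled points. For $q\in[N]^\tau$, let $\mathrm{val}(q)$ be the maximum, over labelings of its $\tau$ entries, of the mean of $\psi$ on $b$ distinct entries. Then $\Pr_q[\mathrm{val}(q)>\mathrm{val}+\xi]\to0$ as $\tau\to\infty$, uniformly in $\psi$ and $N\ge\tau^3$.*

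## 3 Short cyclic schedules

### 3.1 Folding, for MAX$_e$

**Theorem 1.** *For every schedule $\sigma$ with finite gaps $g_e$, there is a cyclic schedule of period $O(n^2)$ with gaps at most $\lfloor 8g_e/5\rfloor$, and one with gaps at most $\lceil 3g_e/2\rceil$.*

*Proof.* Let $\Lambda_e$ be the target gap. Take $m=4$ for the first bound and $m=3$ for the second. Choose $y\in\{n,2n,\dots,(n+1)n\}$ so that, with $z=2y+n+1$, no $\Lambda_e$ lies in $(2my,mz)$. This is possible because the $n+1$ intervals are disjoint.

Shift the indices of $\sigma$ to make enough negative indices available. At time $t$ we invoke $\sigma_{\pi(t)}$, where $R=(m-1)z$ and:

- the non-multiples of $m$ in $(0,mz)$ receive the values $1,\dots,R$ in order;
- $\pi(0)=0$, and $\pi(mj)=1-2j$ and $\pi(-mj)=-2j$ for $1\le j\le y$;
- $\pi(t+mz)=R+2-\pi(t)$.

For $m=4$, the indices around time $0$ are
$$\dots,7,6,5,-2,4,3,2,\mathbf 0,1,2,3,-1,4,5,6,-3,\dots$$
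Exactly $n$ residues modulo $mz$ remain free. Fill them with $n$ tests of $\sigma$ that cover $E$. The period is $2mz=O(n^2)$.

The free residues serve every element with $\Lambda_e\ge mz$. Elements with $g_e=1$ lie in every test used. For the others, we show that a window of length $\Lambda=\Lambda_e\le2my$ contains $g_e$ consecutive values of $\pi$.

If no multiple of $mz$ is interior to the window, its non-multiples of $m$ carry consecutive values. There are at least $\lfloor(m-1)\Lambda/m\rfloor$ of them, and this is at least $g_e$ when $g_e\ge2$.

Otherwise, by symmetry, the window is $[-s,t]$ with $s,t\ge1$. Put $\alpha=\lfloor s/m\rfloor$ and $\beta=\lfloor t/m\rfloor$. Since $\min(\alpha,\beta)<y$, the window contains
$$I=1+\min(2\beta,2\alpha+1)+\max(t-\beta,\,s-\alpha+1)$$
consecutive values. If $s\ge t$, then
$$I\ge2+2\beta+s-\alpha\ge\frac{2+2t+(m-1)s}{m}\ge\frac{m+1}{2m}\Lambda-\frac18 .$$
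If $\alpha<\beta$, the same calculation applies with the sides exchanged. If $s<t$ and $\alpha=\beta$, then $I\ge1+\beta+t\ge(m+1)t/m$ and $\Lambda\le2t$, which gives the same bound. For both values of $m$ this bound exceeds $g_e-1$. □

### 3.2 Splicing, for SUM$_e$

**Theorem 2.** *For $0<\varepsilon\le1$, every instance has a cyclic schedule of period $O(n/\varepsilon^2)$ with $\mathsf E_e\mathsf M_t\le(\frac76+\varepsilon)\mathrm{opt}+1$.*

*Proof.* Some window of length $\max g_e$ recurs in an optimal schedule, so we may assume that the schedule is periodic. Take an integer $k=\Theta(1/\varepsilon)$ and put $G=6kn$. Repeat a stretch whose start is uniform and whose length is independent and uniform in $(kG,2kG]$.

Consider an element with gap $g\le G$. Let $A$ be the position of its first cover in the stretch, and let $A'$ be the position of its last cover counted from the end. Its new gap is at most $\max(g,A+A'-1)$.

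Counting within each interval between successive covers gives, for $0\le j\le g$,
$$\Pr[A>j]\le1-j/g,\qquad \Pr[A'>j\mid\text{start}]\le(1+2/k)(1-j/g).$$
Therefore
$$\mathbb E(A+A'-1-g)^+\le\Big(1+\frac2k\Big)\frac{\mathbb E[A(A-1)]}{2g}\le\Big(1+\frac2k\Big)\frac g6 .$$

Now insert a test after every $k$th step of the stretch, rotating through $n$ tests that cover $E$. A gap $g'$ grows to at most $(1+1/k)g'+1$. All gaps are now at most $G$, so elements with original gap above $G$ lose nothing. The expected value is at most $(\frac76+O(1/k))\mathrm{opt}+1$. □

## 4 Lower bound for MAX$_e$

**Theorem 3.** *The objective $\mathsf M_e\mathsf M_t$ has a $\rho$-reduction with $V=3$ for every $\rho<8/5$. It has one with $V=g$ for every $\rho<3/2$ and every even constant $g\ge4$.*

*Proof.* Let $g=3$, or let $g\ge4$ be even. Put $h=\lfloor3g/2\rfloor$ and $\rho_g=2h/(2h-g)$, which is $8/5$ or $3/2$ respectively. Assume $1\le\rho<\rho_g$. Constants in $O(\cdot)$ depend only on $g$.

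**Construction.** For a large constant $B$, arrange $M=BN$ *positions* on a circle, in blocks $0,\dots,B-1$. Each block lists the $N$ checks. A test is a position together with a view of its check.

An *arc* consists of 20 consecutive blocks, which normally refer to the same variables. If the arc passes from block $B-1$ to block $0$, its later blocks refer to a second copy of the variables. The first bit of each code variable in the second copy is identified with its second bit in the first copy. Two tests at different positions of an arc *conflict* if they give some bit different values.

The *clauses* of an arc are the following sets of tests:

- for each position, all tests at that position;
- for each conflicting pair, all other tests at its two positions.

There are three families of elements. An element with deadline $d$ has priority $g/d$.

1. Deadline $g$: for each set $S$ of at most $h$ positions, no $g$ of them consecutive, an element covered by all tests at positions outside $S$.
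2. Deadline $M$: for each position, an element covered by the tests there.
3. Deadline $21N$: for each choice of one clause from every arc, an element covered by the union of these clauses.

The size is polynomial. A window covers family 3 exactly when it meets all clauses of some arc.

If $f$ has a cycle, go around the circle once for each successive configuration, using honest views. This meets all deadlines, so $\mathrm{opt}\le g$. For the converse, consider a schedule of value at most $\rho g$.

**The schedule keeps moving.** Since $\rho g<h+1$, family 1 forces every window of length $h$ to visit $g$ consecutive positions. Choose such a *run* in each of these windows. Successive runs overlap because $h+1<2g$. Their first positions therefore lift to integers $\mathrm{pos}(t)$ that change by less than $g$ per step.

Call an invocation *local* if its position is in the run of a window containing it. It inherits a lifted position from that run.

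Take $m=\lfloor\rho M\rfloor$ steps starting at $t$. Suppose they contain $u$ local invocations, at $R$ distinct lifted positions, and let $D=|\mathrm{pos}(t+m)-\mathrm{pos}(t)|$. Then
$$u\ge gm/h-O(1),\qquad u\ge2R-D-O(1),\qquad M\le R+m-u .$$
The first inequality comes from splitting the steps into windows of length $h$. For the second, the runs cover the range of $\mathrm{pos}$, and the part of this range outside the interval between its initial and final values is crossed twice. Except within $O(1)$ of an extreme, the two crossings occur in disjoint windows. The third inequality is forced by family 2.

Together they give $M\le m/\rho_g+D/2+O(1)$, so $D>2g$ when $M$ is large. The sign of $\mathrm{pos}(t+m)-\mathrm{pos}(t)$ therefore never changes, and $\mathrm{pos}$ is unbounded.

**The schedule follows $f$.** Each window of length $\lfloor21\rho N\rfloor$ meets all clauses of some arc $A_t$. Consider the positions of $A_t$ at which the window uses only one distinct test. These tests do not conflict, so they extend to an assignment $\alpha_t$. We let both choices depend only on the content of the window.

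Two successive windows together contain at most $35N$ invocations, while $|A_t|+|A_{t+1}|=40N$. So at least $5N$ positions of $A_t\cap A_{t+1}$ carry only one test in their union. Hence some common block has $N/4$ checks on which $\alpha_t$ and $\alpha_{t+1}$ give the same accepting view.

Both assignments decode to the same configuration on this block. Indeed, change one into the other a variable at a time. Every intermediate assignment passes these checks, and a single change cannot alter the decoding, by the distance of the code.

Let $\mathcal X$ contain every configuration decoded from a block of some $A_t$. Suppose that $\mathcal X$ contains no cycle. Using (1), give block $c$ with configuration $x$ the height $B\operatorname{rank}(x)+c$. If both copies of the variables in an arc decode, to $x$ and $x'$, the identified bits force $x'=f(x)$. So every decoded block of $A_t$ implies the same height $\Phi(t)$ for the first block of $A_t$. The function $\Phi$ is bounded, and $|\Phi(t+1)-\Phi(t)|<20$.

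The window visits all $20N$ positions of $A_t$, and at most a third of its invocations, plus $O(1)$, are not local. So some local invocation lies in $A_t$. Thus $\mathrm{pos}(t)-N\Phi(t)$ is always within $O(N)$ of a multiple of $BN$, and it changes by $O(N)$ per step. For large $B$ the multiple is constant. Then $\mathrm{pos}$ is bounded, a contradiction.

Hence $\mathcal X$ contains a cycle. If the period is $\Pi$, then $|\mathcal X|\le2\Pi$. □

## 5 Lower bound for SUM$_e$

**Theorem 4.** *The objective $\mathsf E_e\mathsf M_t$ has a $\rho$-reduction for every $\rho<7/6$, with $V$ larger than any prescribed constant.*

A schedule may now sacrifice some elements, so we use many time scales. At most scales, nearly every element must pay its honest gap. A jump adds $\int_1^2\frac12(2-w)^2\,dw=\frac16$ of that gap, and turning back adds more. We prove this in a gadget and then combine gadgets with Fact 1.

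Fix a small $\varepsilon>0$. Choose integers $1/\gamma$, $k=\gamma^{-2}$, $d_1,\dots,d_k$, $T$ and $B$, in this order. Except for $k$, each is sufficiently large in terms of $\varepsilon$ and its predecessors. Each is a multiple of its predecessors, and $B$ is also a multiple of every $(d_i+1)^3$. Put $H=6T$. The notation $O(\gamma)$ hides absolute constants.

### 5.1 The gadget

Take any finite directed multigraph, with loops allowed, and any finite set $Q$. Our constants depend on neither. Cut every arc into $B$ unit *cells*, whose *slots* are $0,\dots,B-1$. Distances are measured along arcs, ignoring direction.

An *atom* is a pair $(v,q)$ of a cell and a point of $Q$. It has *mass* $1/|Q|$. An element consists of a set $P$ of cells and a point $q_v\in Q$ for each cell $v$. The atom $(v,q)$ covers it if $v\in P$ and $q_v=q$.

We define a random element of *level* $i$. Write $d=d_i$ and $L=(d+1)^3$. The points $q_v$ are uniform, and independent of each other and of $P$. Cut the arcs into *segments* of $L$ cells. Their endpoints, including the vertices of the graph, are *posts*. Segments are *adjacent* if they share a post. Every post receives an independent uniform *phase* in $\{0,\dots,d\}$.

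Consider a segment with initial phase $\phi$ and final phase $\phi'$. A subset of its offsets $\{0,\dots,L-1\}$ is *admissible* if:

- its minimum is at most $\phi$;
- its maximum is at least $L+\phi'-d-1$;
- its successive differences are at most $d+2$.

The *regular* admissible set starts at $\phi$ and takes steps of $d+1$, except for $(\phi'-\phi)\bmod(d+1)$ consecutive steps of $d+2$ beginning at step $\lfloor(d+1)^2/2\rfloor$. Independently in each segment, $P$ is a uniform admissible set with probability $d^{-3}$, and is the regular set otherwise.

The construction has four properties.

- **(P1)** Every directed path of $d+2$ cells meets $P$.
- **(P2)** Each cell is in $P$ with probability at most $1/d$. So atoms of mass $\mu$ cover the element with probability at most $\mu/d$.
- **(P3)** The restrictions of the element to two families of segments with no common post are independent.
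- **(P4)** Atoms of mass at most $2d$, whose cells occupy $R$ slots and form a set of diameter at most $L/4$, cover the element with probability at most $(R+1)/d$.

For (P2), condition on the phase difference modulo $d+1$. The regular set then contains a given cell with probability at most $1/(d+1)$. For (P4), two distinct cells with the same slot lie near the same vertex and on the same side of it. There the regular sets depend only on the phase of that vertex, so they agree. Non-regular segments add at most $2d\cdot d^{-3}$.

### 5.2 Cheap traces keep moving

A *trace* is a sequence of $H$ *rounds*, each a multiset of atoms of mass at most $1$. At level $i$, a *$w$-window* consists of $wd_i$ consecutive rounds, where $w\le2$ is a positive multiple of $\gamma$. A cell is *full* in a window if the distinct atoms of the window at that cell have mass at least $1-\gamma$. A *run* is a directed path of $d_i$ full cells.

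Let $\beta_1,\dots,\beta_k:(0,2]\to[0,1]$ be nonincreasing. A trace *obeys* $\beta$ if, for all $i$ and $w$, the probability that a level-$i$ element is missed by at least one $w$-window is at most $\beta_i(w)$.

**Lemma 1.** *Suppose $\frac1k\sum_i\int_0^2\beta_i\le\frac76-\varepsilon$. There are $i$ and $w\le2-\varepsilon$, depending only on $\beta$, such that every trace obeying $\beta$ has the following properties at level $i$.*

1. *Fewer than $T/2$ of the $w$-windows lack a run.*
2. *Pick a run in each of the others. The first cells of successive picks are within distance $B/4$. Lift their slots to integers $\mathrm{pos}(t)$ with successive differences below $B/2$ in absolute value.*
3. *After possibly negating $\mathrm{pos}$, we have $\mathrm{pos}(t')>\mathrm{pos}(t)+2d_i$ whenever $t'\ge t+T$.*

The proof uses two lemmas about a single level, whose index we omit. In both, the trace obeys $\beta$, and $\Gamma$ is a bound depending only on $d$ and $\gamma$.

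**Lemma 2.** *For each $w$ there are an event $F$ of probability at most $\beta(w)$, a set $O$ of atoms of mass at most $\Gamma$, and a union $Z$ of segments contained in $\Gamma$ balls of radius $\Gamma$, with the properties below. Call an atom* old *if it belongs to $O$ or its cell lies in $Z$.*

*(a) The set $O$ has mass at most $\gamma$ on each segment outside $Z$. It has total mass at most $\gamma$ on the segments outside $Z$ that are within two adjacency steps of $Z$.*

*(b) If a $w$-window has no run, the probability that its old atoms miss the element and $F$ fails is at most $2\gamma$.*

*Proof.* Put $\eta=(d+1)^{-8d}(d^{-3}2^{-L})^{4d}(\gamma/2)^{8d}$. Select $w$-windows one by one, and let $F$ be the event that some selected window misses the element. Continue while a further window raises $\Pr[F]$ by at least $\gamma\eta$. Let $O$ be the set of atoms in the at most $1/(\gamma\eta)$ selected windows.

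Call a post *heavy* if $O$ has mass at least $\gamma/(8d)$ on its incident segments. The number of heavy posts is bounded in terms of $d$ and $\gamma$. Their incident segments form layer $0$. The other segments are layered by adjacency distance from these, possibly infinite.

By averaging, there is a bounded $r\ge4d+1$ such that $O$ has mass at most $\gamma$ on layers $r+1$ and $r+2$ together. Let $Z$ consist of layers $0,\dots,r$. This gives (a).

Let $W$ be a window with no run. It has at most $4d$ full cells, so some layer $a\in[1,4d+1]$ has none. Let $S$ be the set of full cells beyond layer $a$. Their segments have at most $8d$ posts, none of them heavy. Call these posts *free*, and let $Y$ be the union of their incident segments. The full cells in $Y$ are exactly $S$, and all other full cells lie in $Z$.

Let $A$ be the event that, using only atoms outside $Y$, every selected window covers the element and the old atoms of $W$ miss it. Since $O$ has mass at most $\gamma$ on $Y$, it suffices to show $\Pr[A]\le\gamma$.

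Condition on the phases of the posts that are not free, and on $P$ outside $Y$. For each $v\notin Y$, also reveal $q_v$ if $(v,q_v)$ is old, and otherwise reveal only that it is not old. This information determines $A$. Suppose $A$ holds.

With conditional probability at least $(d+1)^{-8d}(d^{-3}2^{-L})^{4d}$, both of the following occur:

- each free post has as its phase the largest number of consecutive cells of $S$ at the start of an outgoing segment (zero if there is none);
- in each segment meeting $S$, the set $P$ is the complement of $S$.

These complements are admissible because $S$ contains no directed path of $d$ cells.

Now $W$ can cover the element only at cells $v$ that are not full and whose $q_v$ is unrevealed. It does so independently, with probabilities $z_v\le x_v/(1-\gamma/2)\le1-\gamma/2$, where $x_v$ is the mass of its distinct atoms at $v$. Since $\sum z_v\le4d$ and $1-z_v\ge(\gamma/2)^{2z_v}$, it misses with probability at least $(\gamma/2)^{8d}$.

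The event $A$ excludes $F$. So selecting $W$ would raise $\Pr[F]$ by at least $\eta\Pr[A]$, and hence $\Pr[A]\le\gamma$. □

By (P2) and (b), a $w$-window without a run has
$$\text{old mass}\ \ge\ (1-\beta(w)-2\gamma)\,d. \tag{2}$$
By (P2) and (P4), the old atoms in any window of a higher level $j$ cover a level-$j$ element with probability
$$O(\Gamma^2/d_j). \tag{3}$$

**Lemma 3.** *Suppose $w\ge1$ and $\beta(w)\le\frac12(2-w)^2-\varepsilon/4$. Then runs in equal or consecutive $w$-windows intersect. If window $t$ has a run $J$ and window $t+1$ has none, then $J$ meets $Z$, and any run $J'$ in the next window that has one is within distance $\Gamma$ of $J$.*

*Proof.* Put $\lambda=2-w\ge\sqrt{\varepsilon/2}$. Two disjoint runs need mass $2(1-\gamma)d>wd+1$, which proves the first claim.

If $J$ avoided $Z$, then by (a) window $t+1$ would have old mass at most $(w-1+O(\gamma))d$. Then (2) would give $\beta(w)\ge\lambda-O(\gamma)$, a contradiction.

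Add the segments meeting $J$ to those of $Z$, and let $C$ be the adjacency component containing $J$. It is connected and covered by boundedly many bounded balls, so it has bounded diameter. We show that $J'$, in window $t'$, meets $C$. Suppose it does not.

Let $U_s$ be the event that the atoms of window $s$ inside $C$ miss the element, and put $u_s=\Pr[U_s]$. Properties (P1) and (P2) give
$$u_t\le3\gamma,\qquad u_{t'}\ge\lambda-\gamma,\qquad |u_{s+1}-u_s|\le1/d\le\gamma .$$
Put $\chi=\sqrt\gamma$. For each integer $1\le l\le\lambda/\chi-1$, choose $s_l\in(t,t')$ with $u_{s_l}\in[l\chi,l\chi+\gamma]$. Successively choose disjoint events $U'_l\subseteq U_{s_l}$ of probability $\chi$, determined by the element inside $C$ and an auxiliary independent uniform variable.

By (P2), window $s_l$ has mass at least $(1-u_{s_l})d$ inside $C$, and so at most $(w-1+u_{s_l})d$ outside. By (a), its old atoms outside $C$, apart from a set of mass $\gamma$, lie on segments sharing no post with $C$. Properties (P2), (P3) and (b) now give
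$$\Pr[U'_l\cap F]\ge\chi(\lambda-l\chi)-4\gamma .$$
Summing over $l$ yields $\beta(w)\ge\lambda^2/2-O(\sqrt\gamma)$, a contradiction. □

*Proof of Lemma 1.* We may assume that some trace obeys $\beta$.

**Choice of two levels.** A $(1-2\gamma)$-window has no run. Apply Lemma 2 with this length at every level. By (2) and (3), the atoms that are old for level $i$ but for no lower level have mass at least $(1-\beta_i(1-2\gamma)-3\gamma)H$ in the trace. These classes are disjoint, and the total mass is at most $H$. So all but $1/\gamma$ levels have $\beta_i(1-2\gamma)\ge1-4\gamma$, and hence $\int_0^1\beta_i\ge1-6\gamma$.

At least $\varepsilon k/3$ levels have $\int_0^2\beta_i\le\frac76-\frac\varepsilon2$. Therefore more than $1/\gamma$ levels satisfy
$$\int_1^2\beta_i\le\frac16-\frac\varepsilon3. \tag{4}$$
For each of them, let $m_i\ge1$ be the least multiple of $\gamma$ with $\beta_i(m_i)\le\frac12$. By (4), $m_i\le\frac43$. So two such levels $i<j$ have a common value $m$.

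By (4), some multiple $w\ge1$ of $\gamma$ satisfies the hypothesis of Lemma 3 at level $i$. Necessarily $m\le w\le2-\varepsilon$.

Put $a=1-\frac1{2m}\le\frac58$. Some multiple $w'\in[m,2]$ of $\gamma$ satisfies
$$\beta_j(w')\le1-aw'-\tfrac1{250}. \tag{5}$$
Otherwise we would have
$$\int_1^2\beta_j\ge\frac{m-1}2+\frac{(3/2-m)^2}{2a}-\frac1{250}-O(\gamma)\ge\frac{11}{64}-\frac1{250}-O(\gamma)>\frac16 .$$
These choices depend only on $\beta$.

**Turning back is too expensive.** Take any trace obeying $\beta$. Below, $O(1)$ depends only on $d_i$ and $\gamma$. Lemma 3 gives property 2. Extend $\mathrm{pos}$ to all times by holding its last value, using its first value initially and $0$ if there are no runs. It changes by $O(1)$ per round, so its whole range is shorter than $B$.

At level $i$, let $Z$ be given by Lemma 2 for length $w$. Let $Z'$, $O'$ and the word "old" refer to Lemma 2 for length $m$.

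Consider an interval $I$ of $\Lambda=w'd_j$ rounds starting at $t$. Define:

- $X$, the union of the runs in the $w$-windows contained in $I$;
- $R$, the number of slots occupied by $X$;
- $o$, the old mass in $I$, and $u$, the remaining mass of $I$ on $X$;
- $D=|\mathrm{pos}(t+\Lambda)-\mathrm{pos}(t)|$.

We claim that
$$u\ge(1-\gamma)(2R-D)-O(1),\qquad \frac u2+o\ge\Big(\frac12-2\gamma\Big)\frac\Lambda m-O(1). \tag{6}$$

For the first inequality, $R$ exceeds the length of the range of $\mathrm{pos}$ on $I$ by at most $O(1)$. Discard the $O(1)$ integers that are near its extremes, its final value, or a slot of $Z\cup Z'$. By Lemma 3, every crossing of a remaining integer supplies a full cell of $X$ in that slot. Integers outside the interval between the initial and final values are crossed twice, in disjoint windows. Each atom of $O'$ is counted at most twice.

For the second inequality, split $I$ into $m$-windows and ignore the last $O(1)$. A window with a run has mass at least $(1-\gamma)d_i$ on $X$, since $m\le w$. A window without one satisfies (2).

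The diameter of $X$ is $O(1)\cdot d_j$, so (P4) applies at level $j$. By (P2), (P4), (3) and (6), the interval $I$ covers a level-$j$ element with probability at most
$$\frac{R+(\Lambda-u-o)+O(1)}{d_j}\le aw'+\frac D{2d_j}+O(\gamma).$$
Comparing with (5) gives $D\ge d_j/200$.

**Conclusion.** The difference $\mathrm{pos}(t+\Lambda)-\mathrm{pos}(t)$ changes by $O(1)$ per round, so its sign is constant, say positive. Then for $t'\ge t$,
$$\mathrm{pos}(t')-\mathrm{pos}(t)\ge(t'-t)/400-c,$$
where $c$ is independent of $T$. This gives property 3. It also shows that each value is taken at most $400c+1$ times.

At a window without a run, $\mathrm{pos}$ either has its initial value or, by Lemma 3, is near a slot of $Z$. There are $O(1)$ such values, so property 1 holds for large $T$. □

### 5.3 The reduction

Choose a large constant $b$, and then a large constant $\tau$.

A *question* $q$ is a $\tau$-tuple of checks. There are $K=N^\tau$ questions. An *answer* $a$ gives a view for each entry. A *pointer* selects $b$ distinct entries in order, and one of the $\ell$ variables read by each. Applied to a question, it yields a $b$-tuple $r$ of variables, called a *site*. Applied to an answer, it yields their values, called a *key*.

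Sites are distributed as for a uniform question and pointer. Their entries are independent, with a common law $\nu$. A pointer reads each entry of $q$ with probability $b/\tau$, so the Efron–Stein decomposition gives, for every function $F$ of the question,
$$\operatorname{Var}_r\mathbb E[F\mid r]\le(b/\tau)\operatorname{Var}F. \tag{7}$$

Each site $r$ has its own gadget. Its set $Q$ consists of the question–pointer pairs yielding $r$. Its arcs are the $4^b$ keys. The tail of a key is the string of first bits at the code variables of $r$, and its head is the string of second bits.

The tests are the triples $(c,q,a)$ of a slot, a question and an answer. For each pointer $\pi$, such a test induces one atom at the resulting site. The cell of this atom is slot $c$ of the resulting key, and its point is $(q,\pi)$. The test covers whatever its atoms cover.

The elements are those of all gadgets and levels. Draw a site, a uniform level $i$ and a level-$i$ element, and make priorities proportional to probability divided by $d_i$. Each gadget has a constant number of cells, so the instance has polynomial size. The objective is a fixed multiple, at least $K$, of
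$$\mathrm{cost}=\mathbb E\big[g_e/(d_iK)\big].$$

To decode schedules, give each code variable $v$ the weight $1/(n_0\nu(v))\le\ell$, and give the other variables weight zero. On a list of variables, the *distance* between two lists of values is the total weight of the entries where they differ, divided by the length. On a random site or question, this is an unbiased estimate of relative Hamming distance on the code variables.

Call $(c,x)$ *present* in a window if, for at least $(1-3\gamma)K$ questions $q$, the window contains a test $(c,q,a)$ with $a$ within distance $3\delta$ of $\langle x\rangle$. Split the schedule into rounds of $K'=\lfloor(1-\gamma)K\rfloor$ steps. A *horizon* consists of $H$ consecutive rounds.

The next lemma is a list-decoding statement in the spirit of direct product testing [8].

**Lemma 4.** *Fix $\zeta>0$, and take $b$ and then $\tau$ large enough. For every horizon one can discard some tests and choose a list $\mathcal L\subseteq\operatorname{dom}f$ of constant size so that, with probability at least $1-\zeta$, a site $r$ has the following properties.*

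1. *The remaining atoms form a trace. At each level, the discarded atoms cover an element with probability at most $\gamma$.*
2. *Every key with a cell that is full in some window is within $2\delta$ of $\langle x\rangle$ for some $x\in\mathcal L$. The encodings of distinct members of $\mathcal L\cup f(\mathcal L)$ are at distance more than $4\delta$ on $r$.*
3. *If slot $c$ of such a key is full in a window, then $(c,x)$ is present in that window.*

*Proof.* We choose a constant $\Lambda$ after $b$ and before $\tau$. Each of the four exceptional sets below has probability at most $\zeta/4$.

*Property 1.* Discard the tests whose question occurs more than $\Lambda$ times in the horizon. Such questions form a fraction at most $H/\Lambda$. On average over sites, some point $q_v$ involves one of them with probability at most $B4^bH/\Lambda$, and Markov's inequality applies. The remaining mass of a round at $r$ is $\mathbb E[F\mid r]$, where $F(q)\le\Lambda$ counts its tests with question $q$. The mean is at most $1-\gamma$, so (7) and Chebyshev's inequality show that the rounds form a trace.

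*Property 2.* At a site with property 1, call a key *popular* if the trace has mass at least $\frac12$ on it. There are at most $2H$ popular keys. Start with an empty list. Suppose that on a set $R$ of such sites, of probability at least $\zeta/4$, some popular key $\kappa(r)$ is not within $2\delta$ of any listed $\langle x\rangle$.

The *agreement* of a test is the probability, over pointers, that its site lies in $R$ and its key is $\kappa(r)$. The agreements of the remaining invocations sum to at least $\zeta K/8$. Put $\xi=\zeta/(16H)$. At least $\zeta K/16$ invocations have agreement at least $\xi$, and they involve at least a fraction $\zeta/(16\Lambda)$ of the questions.

By Fact 2, there is a single choice of one view per check with the following property. For $b$ independent checks, and a random variable read by each, with probability at least $\xi/2$ the site lies in $R$ and the chosen views give $\kappa(r)$.

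Let $\alpha$ assign each variable its most likely value under these views. Let $\lambda$ be the probability that a single sampled value differs from $\alpha$. Given $r$, the $b$ values are independent, so $\xi/2\le(1-\lambda)^b$. For large $b$ this forces $\ell\lambda\le\delta/2$. Then $\alpha$ passes at least a fraction $1-\ell\lambda$ of the checks and decodes to some $x$.

The sampled key has expected distance at most $3\delta/2$ from $\langle x\rangle$. By Hoeffding's inequality, the distance exceeds $2\delta$ with probability at most $\xi/4$. So $\kappa(r)$ is within $2\delta$ of $\langle x\rangle$ on a subset of $R$ of probability at least $\xi/4$. Add $x$ to the list.

Each addition lowers the expected number of unexplained popular keys by at least $\xi/4$. The process therefore stops with $|\mathcal L|\le8H/\xi$, a bound independent of $b$. Distinct encodings have expected distance at least $10\delta$, so their separation follows from Hoeffding's inequality.

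*Property 3.* An answer farther than $3\delta$ from $\langle x\rangle$ yields a key within $2\delta$ with probability tending to zero as $b$ grows. By Markov's inequality, at almost every site these atoms have mass at most $\gamma$ for each $x\in\mathcal L$. A full cell then shows that, conditioned on $r$, the question has a suitable test with probability at least $1-2\gamma$. Apply (7) to the indicator of this event, for the constantly many windows, slots and members of $\mathcal L$. □

*Proof of Theorem 4.* Suppose $f$ has a cycle. For each successive configuration and each slot in order, invoke the honest tests of all $K$ questions. In every gadget this follows a directed walk and uses all atoms of each cell. By (P1), level-$i$ gaps are at most $(d_i+3)K$, so the cost is at most $1+3\gamma$. Let $V\ge K$ be the objective value corresponding to cost $1+3\gamma$. Even without a cycle, the honest tests of one configuration cover all elements, so the instance is valid.

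Conversely, suppose a schedule has cost at most $\frac76-3\varepsilon$. With probability at least $\varepsilon/2$, a site has conditional cost at most $\frac76-2\varepsilon$. For such a site, the functions
$$\beta^r_i(w)=\min\{1,\ \gamma+\Pr[g_e>wd_iK'\mid r,i]\}$$
satisfy the hypothesis of Lemma 1. A set $R_0$ of these sites, of probability at least $\varepsilon\gamma/(4k)$, receives the same pair $(i,w)$ from that lemma. Write $d=d_i$. Apply Lemma 4 to every horizon with $\zeta=\varepsilon\gamma/(8k)$, letting its output depend only on the content of the horizon.

Let $\mathcal X$ be the union of all the lists, and suppose it contains no cycle. For $x\in\mathcal X$, give $(c,x)$ the height $B\operatorname{rank}(x)+c$. A *chain* in a $w$-window is a set of $d$ present pairs with consecutive heights.

Two chains in one window must share a pair. Indeed, for $x\ne x'$ and large $\tau$, at most a fraction $\gamma/(2d)$ of the questions have an answer within $3\delta$ of both $\langle x\rangle$ and $\langle x'\rangle$. Disjoint chains would therefore need $2d(1-4\gamma)K>wdK'$ tests.

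Let $\Phi(t)$ be the least height in any chain of the $w$-window starting at round $t$, or $-\infty$ if there is no chain. Let $\mu_l$ be the lower median of $\Phi$ on $[2lT,(2l+1)T)$.

Consider the horizon starting at $2lT$, and choose $r\in R_0$ with the properties of Lemma 4. Its trace obeys $\beta^r$. Every key with a full cell decodes to a unique $x\in\mathcal L$. Label its tail by $x$ and its head by $f(x)$. By the separation of encodings, all labels given to one vertex agree.

It follows that the heights of full cells within distance $B/4$ differ exactly as their lifted slots do. So every run gives a chain, and the picked runs start at heights $\mathrm{pos}(t)+c_0$ for a constant $c_0$. Since chains intersect,
$$|\Phi(t)-\mathrm{pos}(t)-c_0|<d$$
whenever window $t$ has a run.

By Lemma 1, the medians $\mu_l,\mu_{l+1},\mu_{l+2}$ are finite and strictly monotone. This holds for every $l$, so the whole sequence is strictly monotone. But there are finitely many heights, a contradiction.

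Thus $\mathcal X$ contains a cycle. A schedule of period $\Pi$ has at most $\Pi$ distinct horizons, so then $|\mathcal X|=O(\Pi)$. Finally, the ratio $(\frac76-3\varepsilon)/(1+3\gamma)$ can be made arbitrarily close to $\frac76$. □

## 6 More on cyclic scheduling

### 6.1 The thresholds

**Corollary 1.** *Fix $\rho\ge1$ and $c\ge0$ in one of the following cases:*

- *$\mathsf M_e\mathsf M_t$, with $\rho<8/5$ and $c=0$;*
- *$\mathsf M_e\mathsf M_t$, with $\rho<3/2$;*
- *$\mathsf E_e\mathsf M_t$, with $\rho<7/6$.*

*It is PSPACE-hard to distinguish $\mathrm{opt}\le V$ from $\mathrm{opt}>\rho V+c$. Unconditionally, there are instances of arbitrarily large size $S$ on which every cyclic schedule of value at most $\rho\,\mathrm{opt}+c$ has period $2^{S^{\Omega(1)}}$.*

*For $(\rho,c)=(\frac85,0)$, $(\frac32,\frac12)$ and $(\frac76+\varepsilon,1)$ respectively, the same promise problem is in NP.*

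*Proof.* Use Theorems 3 and 4, absorbing $c$ by a slightly larger ratio and a large $V$. For the period bound take $f(x)=x+1\bmod2^s$. For membership in NP, the cycles of Theorems 1 and 2 are certificates. □

### 6.2 Averages over time

Let $T(e,t)\ge1$ count the invocations from time $t$ through the next one covering $e$. The objectives $\mathsf E_e\mathsf E_t$ and $\mathsf M_e\mathsf E_t$ are the weighted sum and weighted maximum of the time averages of $T(e,t)$. The objective $\mathsf E_t\mathsf M_e$ is the time average of $\max_ep_eT(e,t)$.

**Lemma 5.** *For each of these three objectives, some cyclic schedule of period $\mathrm{poly}(n,1/\varepsilon)$ is within a factor $1+\varepsilon$ of the optimum.*

*Proof.* Scale so that $\max p_e=1$. Take a nearly optimal schedule and an integer $k=\Theta(1/\varepsilon)$. At a random offset, insert a test after every $k^2$ steps, rotating through $n$ tests that cover $E$. All cover times are now at most $G=(k^2+1)n$.

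At an original step, every cover time grows by a factor of at most $1+2/k$, unless an insertion falls within the next $k$ steps. That event has probability at most $1/k$ and at most doubles the cover times. At an inserted step, cover times are at most three times the original ones of the next step. So the expected time averages of each $T(e,t)$, and of $\max_ep_eT(e,t)$, grow by a factor $1+O(1/k)$.

Concatenate $O(k^2G^2\log 2n)$ stretches of length $kG^2$ into a cycle, with independent offsets and independent starts in a long prefix. Only the last $G$ steps of each stretch change their cover times, and these stay at most $2G$. By Hoeffding's inequality, with positive probability each of the $n+1$ averages increases by only an additive $O(1/k)$. Each was at least $1$. □

Two related constants are not determined here: the threshold for the sixth objective of [6], $\mathsf M_t\mathsf E_e=\sup_t\sum_ep_eT(e,t)$, and the threshold for $\mathsf E_e\mathsf M_t$ when no additive term is allowed.
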